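\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{On the Bisection Width of Random Tanner Graphs with Arbitrary Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient condition is given for a uniformly random bipartite configuration to have, with probability approaching $1$, a minimum bisection width at least proportional to its number of nodes. The node degrees need only be positive. When the condition holds, the width is within a constant factor of $W$, the total degree of the lower-degree half of the nodes, except with probability exponentially small in $W$. When the average degree grows without bound, the width is found to within a factor $1+o(1)$. When every degree is at least two, a configuration with $N$ nodes and $M$ edges is shown to have width of order $\min\{W,M-N\}$, with absolute constants, provided that this quantity tends to infinity. These results sharpen a theorem of Blake and Kschischang, along with the area and energy bounds that it gives for LDPC decoder circuits whose nodes are not split.
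\end{abstract}

\section{Introduction}

Gallager's low-density parity-check (LDPC) codes \cite{Gallager} are decoded by sending messages along the edges of a Tanner graph. A designer usually fixes the node degrees and draws the edges at random. In Thompson's circuit model \cite{Thompson}, the cost of carrying the messages is bounded below in terms of the minimum bisection width of the graph. Blake and Kschischang \cite[Theorem 1]{BK} proved that this width is almost surely at least proportional to the block length when the degrees satisfy an entropy inequality, and they deduced scaling rules for decoder energy.

That theorem leaves open which degree sequences give linear width, and how large the width is. Our first main result answers the former question for all sequences of positive degrees, with no assumption of convergence or bounded moments. Whenever the width is at least linear, it also gives the order of the width, and when the average degree diverges it gives the leading constant. The latter case includes capacity-approaching ensembles. Our second main result gives the order of the width at every growing scale, sublinear or not, when no node has degree one.

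Section~\ref{sec:bg} reviews earlier work, and Section~\ref{sec:def} collects definitions and elementary lemmas. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:two} treats configurations without nodes of degree one, and Section~\ref{sec:circ} applies the results to circuits. Two longer proofs are placed in the appendices.

\section{Background}\label{sec:bg}

\subsection{Related Work on LDPC Circuits}

Ganesan, Grover and Goldsmith \cite{GGG} studied decoder wiring under assumptions on wire lengths. In \cite{BK} such assumptions are replaced by the sufficient condition
\begin{equation}\label{eq:BK}
\lim\left[2\ln2+\delta\ln\frac{\delta}{\delta+\sigma}+\sigma\ln\frac{\sigma}{\delta+\sigma}\right]<0 .
\end{equation}
Here $n$ is the block length, $(\delta+\sigma)n$ is the number of edges, and $\delta n$ is the largest number of sockets on half of the nodes of one side. Condition (\ref{eq:BK}) cannot hold unless the average variable degree exceeds two. The journal version \cite{BK17} also works with a sufficient condition, and obtains energy bounds $\Omega(n^2/d_{\max}^2)$ and $\Omega(n^{3/2}/d_{\max})$ for direct and serialized decoders of maximum degree $d_{\max}$.

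\subsection{Related Work on Random Graphs}

Luczak and McDiarmid \cite{LM} showed that the bisection width of a sparse Erd\H{o}s--R\'enyi graph becomes linear when its giant component passes half of the vertices. The closest result to ours is that of Dhara, Mukherjee and Sen \cite{DMS}, who proved the same rule for the non-bipartite configuration model. They assume that the degree distribution converges together with its first two moments and that a positive fraction of the nodes have degree one. Their theorem does not address the threshold itself. Section~\ref{sec:ex} shows that this rule fails in both directions for general bipartite degree sequences. For Erd\H{o}s--R\'enyi and regular graphs of large constant degree, second-order asymptotics are known \cite{Dembo}.

The giant component itself has been studied for multipartite configurations \cite{GM}, with exponential error bounds for convergent degree sequences \cite{BR}, and for arbitrary degree sequences \cite{JPRR}.

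We borrow several ideas. Our exploration with sleeping nodes is a two-sided, discrete form of the one of Janson and Luczak \cite{JL}, and we bound its tails by the device of Panconesi and Srinivasan \cite{PS}. Stability of the giant under edge deletion is the route taken in \cite{LM,DMS}, and exponential error bounds are exchanged for robustness in \cite{FHR}. The branching approximation is standard, as in \cite{BR}, and so is the separate treatment of paths of degree-two nodes \cite{BKW,JPRR}. Lemma~\ref{lem:dense} is a union bound, like the argument of \cite{BK}.

\section{Definitions and Main Lemmas}\label{sec:def}

\subsection{Graph Theory Definitions}

There are $n$ left nodes, with degrees $\lambda_1,\dots,\lambda_n$, and $m\le n$ right nodes, with degrees $\rho_1,\dots,\rho_m$. Degrees are positive unless stated otherwise. Put
\[
N=n+m,\qquad M=\sum_a\lambda_a=\sum_b\rho_b .
\]
A node of degree $d$ carries $d$ sockets. A \emph{configuration} matches the $M$ left sockets to the $M$ right sockets, and a \emph{random configuration} is uniform over the $M!$ matchings. Parallel edges are counted with multiplicity.

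For a set $S$ of nodes, $\vol_L(S)$ and $\vol_R(S)$ count its left and right sockets, $\vol(S)$ is their sum, and $\cut(S)$ counts the edges with exactly one end in $S$.

\begin{defn}
A \emph{half} is a set $S$ with $\bigl||S|-N/2\bigr|\le1/2$. The \emph{minimum bisection width} $\omega$ is the least value of $\cut(S)$ over all halves.
\end{defn}

Let $W$ be the sum of the $\lfloor N/2\rfloor$ smallest of the $N$ degrees. Then
\begin{equation}\label{eq:W}
\omega\le W,\qquad N/3\le\lfloor N/2\rfloor\le W\le M .
\end{equation}
As in \cite{BK}, \emph{almost surely} means with probability approaching $1$ along a sequence of random configurations. In every such sequence $N\to\infty$, and we suppress the index.

\subsection{Circuit Model}

A circuit consists of nodes and wires on a square grid. Its area $A$ is the number of occupied squares, and a computation of $\tau$ clock cycles uses energy proportional to $A\tau$. A \emph{direct} decoder has a wire path for each edge of the Tanner graph. A \emph{serialized} decoder has a processor for each node of the Tanner graph but may reuse wires. From Thompson's bisection bound, \cite[Section V]{BK} obtains
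\begin{equation}\label{eq:circ}
A\ge\omega^2/4\quad\text{(direct)},\qquad A\tau\ge\omega\sqrt n/2\quad\text{(serialized)} .
\end{equation}
The argument places each Tanner node on one side of a cut, so we use it only for decoders whose nodes are not split. Only Section~\ref{sec:circ} depends on (\ref{eq:circ}).

\subsection{Elementary Lemmas}

If $X$ is hypergeometric with $k$ draws and $x>0$, then \cite{Hoeffding}
\begin{equation}\label{eq:hyp}
\Pr(|X-\E X|\ge x)\le2e^{-2x^2/k},\qquad
\Pr(X\ge x)\le(e\,\E X/x)^x\ \text{ if }x\ge\E X .
\end{equation}
Exchanging the partners of two sockets changes $\omega$ by at most $2$, so the bounded difference inequality for permutations \cite{McD} gives
\begin{equation}\label{eq:azuma}
\Pr(|\omega-\E\omega|\ge x)\le2e^{-x^2/(8M)} .
\end{equation}

\begin{lem}\label{lem:bal}
In a multigraph with $N$ nodes and $M$ edges, every set $S$ satisfies $\omega\le\cut(S)+(4M/N)\bigl||S|-N/2\bigr|$.
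\end{lem}
\begin{IEEEproof}
By taking complements, assume $|S|\ge N/2$. Remove from $S$ its $|S|-\lceil N/2\rceil$ nodes of least degree. Their average degree is at most $2M/|S|\le4M/N$.
\end{IEEEproof}

If all left degrees are one, the graph consists of stars with $\rho_b+1$ nodes. Define
\[
\ell=M-n,\qquad D=\min_{J\subseteq\{1,\dots,m\}}\Bigl|\sum_{b\in J}(\rho_b+1)-\frac{M+m}{2}\Bigr| .
\]
Thus $\ell$ measures the distance from that situation, and $D$ measures how unevenly the stars must be divided.

\begin{lem}\label{lem:star}
Every configuration satisfies $D-(\ell+1)/2\le\omega\le\ell+(4M/N)(D+\ell/2)$.
\end{lem}
\begin{IEEEproof}
Let $S$ be a half, with left part $S_L$ and right part $J$. Then
\[
\sum_{b\in J}(\rho_b+1)-\frac{M+m}2
=\bigl[\vol_R(S)-\vol_L(S)\bigr]+\Bigl[\vol_L(S)-|S_L|-\frac\ell2\Bigr]+\Bigl[|S|-\frac N2\Bigr].
\]
The brackets have absolute values at most $\cut(S)$, $\ell/2$ and $1/2$. This proves the lower bound.

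Now let $J$ attain $D$, and let $S$ consist of $J$ and the left nodes whose first socket is matched into $J$. Only $\ell$ left sockets are not first sockets. Hence $\cut(S)\le\ell$ and $\vol(J)-\ell\le|S_L|\le\vol(J)$. So $\bigl||S|-N/2\bigr|\le D+\ell/2$, and Lemma~\ref{lem:bal} applies.
\end{IEEEproof}

\section{Main Theorem}\label{sec:main}

The edge-perspective degree polynomials \cite{RU} are
\[
f(z)=\frac1M\sum_a\lambda_az^{\lambda_a-1},\qquad g(z)=\frac1M\sum_b\rho_bz^{\rho_b-1}.
\]
They are convex and nondecreasing on $[0,1]$, and $f(1)=g(1)=1$. Put $U_L(z)=\sum_az^{\lambda_a}$ and $U_R(z)=\sum_bz^{\rho_b}$.

\begin{defn}
The \emph{margin} of a pair of degree sequences is
\[
\psi=\max\Bigl\{\gamma,\ \frac{D-\ell}{N}\Bigr\},
\]
where
\[
\gamma=\max_{0\le u,w\le1}\ \min\Bigl\{u-f(w),\ \ w-g(u),\ \ \frac12-\frac{U_L(w)+U_R(u)}N\Bigr\}.
\]
\end{defn}

Finding $\gamma$ is a concave maximization in two variables. We also need the least expected cut,
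\[
\mu=\min_{S\text{ a half}}\Bigl[\vol(S)-\frac{2\vol_L(S)\vol_R(S)}{M}\Bigr].
\]
The bracket is $\E\cut(S)$. It suffices to consider halves with $v=\vol(S)\le M$, and for these the bracket is at least $v-v^2/(2M)\ge v/2$. Therefore
\begin{equation}\label{eq:mu}
W/2\le W-W^2/(2M)\le\mu\le W .
\end{equation}

\begin{lem}\label{lem:dense}
For each $\eta\in(0,1)$ there is a constant $C(\eta)\ge1$ such that $M\ge C(\eta)N$ implies
\[
\Pr(|\omega-\mu|>\eta\mu)\le2e^{-\eta^2W/8}.
\]
\end{lem}
\begin{IEEEproof}
Fix a half $S$ with $v=\vol(S)\le M$, and note that $v\ge W\ge N/3$. The number $X$ of edges inside $S$ is hypergeometric with at most $v/2$ draws. Also $\E X\le v^2/(4M)$ and $\cut(S)=v-2X$. We claim that
\[
\Pr(|X-\E X|>\eta v/4)\le2e^{-N-\eta^2v/8}.
\]
If $v\ge8N/\eta^2$, this follows from the first bound in (\ref{eq:hyp}). Otherwise $\E X\le2v/(\eta^2C)$, where $C=C(\eta)$. For large $C$ the event then requires $X>\eta v/4$, which has probability at most
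\[
\bigl(8e/(\eta^3C)\bigr)^{\eta v/4}\le e^{-4v}\le e^{-N-v}.
\]
This proves the claim. There are at most $2^N$ halves. So, except with the stated probability, all those with $v\le M$ satisfy $|\cut(S)-\E\cut(S)|\le\eta v/2\le\eta\,\E\cut(S)$.
\end{IEEEproof}

For bounded average degree we look instead for a large component that survives every small deletion of edges. It is essential that the constant in the next lemma does not depend on the degrees.

\begin{lem}\label{lem:robust}
For all $\varepsilon,\eta\in(0,1)$ there is $c>0$ with the following property. Take any degree sequences with $M\ge1/c$, allowing zero degrees and $m>n$. Suppose that $u,w\in[0,1]$ satisfy
\begin{equation}\label{eq:wit}
u\ge f(w)+\varepsilon,\qquad w\ge g(u)+\varepsilon .
\end{equation}
Then, with probability at least $1-e^{-cM}$, every deletion of at most $cM$ edges leaves a component that misses at most $U_L(w)+\eta M$ left nodes and at most $U_R(u)+\eta M$ right nodes.
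\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:robust}.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Consider a sequence of random bipartite configurations with positive degrees. There is a $\beta>0$ such that $\omega\ge\beta n$ almost surely if and only if
\begin{equation}\label{eq:cond}
\liminf\psi>0 .
\end{equation}
More precisely, the following hold.
\begin{itemize}
\item[(a)] For every $\varepsilon\in(0,1)$ there is $\beta>0$ such that all degree sequences with $\psi\ge\varepsilon$ satisfy
\[
\Pr(\beta W\le\omega\le W)\ge1-2e^{-\beta W}.
\]
\item[(b)] If $\limsup\psi\le0$, then $\omega/N\to0$ in probability.
\item[(c)] If $M/N\to\infty$, then (\ref{eq:cond}) holds and $\omega/\mu\to1$ in probability.
\end{itemize}
\end{thm}

\begin{rem}
The theorem identifies two causes of linear width and shows that there is no third. Either one component keeps a majority of the nodes after any small deletion of edges, or the graph is close to a union of stars that cannot be shared evenly between two sides.
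\end{rem}

\begin{IEEEproof}
Since $n\le N\le2n$, the equivalence follows from (a), from (\ref{eq:W}), and from (b) applied to a subsequence. Taking $u=w=1/4$ and using $d\,4^{1-d}\le1$ gives
\begin{equation}\label{eq:quarter}
\gamma\ge1/4-N/M .
\end{equation}
Part (c) follows from (\ref{eq:quarter}) and Lemma~\ref{lem:dense}.

\emph{Part (a).} We may assume that $W$ is large in terms of $\varepsilon$, since otherwise a small $\beta$ makes the claim trivial. Let $C=C(1/2)$. If $M\ge CN$, then Lemma~\ref{lem:dense} and (\ref{eq:mu}) give $\omega\ge W/4$ except with probability $2e^{-W/32}$.

Suppose that $M<CN$, so that $W\le M<CN$. If $D-\ell\ge\varepsilon N$, then Lemma~\ref{lem:star} gives $\omega\ge\varepsilon N-1/2\ge\varepsilon W/(2C)$ for every configuration.

Otherwise $\gamma\ge\varepsilon$. Apply Lemma~\ref{lem:robust} at a point attaining $\gamma$, with $\eta=\varepsilon/(4C)$. Except with probability $e^{-cM}$, every deletion of at most $cM$ edges leaves a component with at least
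\[
N-(1/2-\varepsilon)N-2\eta M\ge(1+\varepsilon)N/2>\lceil N/2\rceil
\]
nodes. No half contains such a component, so $\omega>cM\ge cW$.

\emph{Part (b), Step 1: reductions.} It is enough to show that every subsequence has a further subsequence on which $\omega/N\to0$ in probability. By (\ref{eq:quarter}), $M/N$ is bounded. We may therefore assume that $M/N\to\bar d\in[1/2,\infty)$ and $\ell/M\to\kappa$. If $\kappa=0$, then $D\le\ell+\psi N$ gives $D=o(N)$, and Lemma~\ref{lem:star} finishes the proof. Assume $\kappa>0$.

We may also assume that, for each $d$, the numbers of left and right nodes of degree $d$, divided by $N$, tend to limits $p_d$ and $p'_d$. The average degree is bounded, so $\sum_d(p_d+p'_d)=1$. Set
\[
f_\infty(z)=\sum_d\frac{dp_d}{\bar d}z^{d-1},\qquad
g_\infty(z)=\sum_d\frac{dp'_d}{\bar d}z^{d-1},\qquad
U_\infty(u,w)=\sum_d(p_dw^d+p'_du^d).
\]
The values $f_\infty(1)$ and $g_\infty(1)$ may be less than $1$, because sockets may escape to nodes of unbounded degree. For arguments in $[0,1)$, however, the tails are geometrically small. There $f\to f_\infty$, $g\to g_\infty$ and $(U_L(w)+U_R(u))/N\to U_\infty(u,w)$.

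On each side, at least $\ell$ sockets belong to nodes of degree at least two. Hence
\begin{equation}\label{eq:kappa}
f_\infty(z),\ g_\infty(z)\le1-\kappa(1-z)<1\qquad(0\le z<1).
\end{equation}

\emph{Step 2: a branching process.} Fix $\theta\in(0,1/6)$. The root is a left or right node of degree $d$ with probability $p_d$ or $p'_d$, respectively, and has $d$ free sockets. Independently, each free socket is erased with probability $\theta$. An unerased left socket leads, with probability $dp'_d/\bar d$, to a right node with $d-1$ free sockets. With the remaining probability $1-g_\infty(1)$, its branch is declared infinite. Right sockets behave symmetrically.

Let $w$ and $u$ be the probabilities that the branch at a left socket and at a right socket is finite. Then
\[
w=\theta+(1-\theta)g_\infty(u),\qquad u=\theta+(1-\theta)f_\infty(w),
\]
and the whole process is finite with probability $U_\infty(u,w)$.

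We claim that $U_\infty(u,w)\ge1/2$. If not, then one of $u,w$ is less than $1$, and by (\ref{eq:kappa}) so is the other. The three numbers
\[
u-f_\infty(w)=\theta(1-f_\infty(w)),\qquad w-g_\infty(u)=\theta(1-g_\infty(u)),\qquad \tfrac12-U_\infty(u,w)
\]
are then positive. This gives $\liminf\gamma>0$, a contradiction.

\emph{Step 3: a small bisection.} Choose finitely many finite outcomes of the process with total probability at least $1/2-\theta$, and let $r$ bound their numbers of nodes. Erase each edge of the configuration independently with probability $\theta$. Explore from a uniformly chosen node, revealing for each free socket its partner and whether its edge is erased.

A fixed finite outcome involves a bounded number of pairings, each uniform over $M-O(1)$ sockets. At each pairing, the probability of an erased edge that ends outside the explored nodes tends to $\theta$. The probability of an unerased edge to an unseen node of a given degree tends to its value in the branching process. So the probability of each chosen outcome converges to its probability in that process.

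Let $Y$ count the nodes that lie in components of size at most $r$ after the erasures. Eventually $\E Y\ge(1/2-2\theta)N$. Since $Y\le N$, it follows that $Y\ge(1/2-3\theta)N$ with probability at least $\theta$. Almost surely, at most $2\theta M$ edges are erased. When both events occur and $N$ is large, some union $S$ of small components has $\bigl||S|-N/2\bigr|\le3\theta N$ and $\cut(S)\le2\theta M$.

By Lemma~\ref{lem:bal}, eventually $\Pr(\omega\le14\theta M)\ge\theta/2$. Inequality (\ref{eq:azuma}) with $x=\theta M$ now shows first that $\E\omega\le15\theta M$ eventually, and then that $\omega\le16\theta M$ almost surely. As $\theta$ was arbitrary and $M=O(N)$, part (b) follows.
\end{IEEEproof}

The same arguments remove the convergence and second-moment assumptions from the bisection threshold of \cite{DMS}, and they settle its boundary case.

\begin{cor}
Pair uniformly the sockets of $m\to\infty$ nodes with positive degrees $\rho_b$, whose sum $M$ is even and $O(m)$. The resulting non-bipartite multigraph almost surely has width $\Omega(m)$ if and only if $\liminf\gamma^\circ>0$, where
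\[
\gamma^\circ=\max_{0\le u\le1}\min\{u-g(u),\ 1/2-U_R(u)/m\}.
\]
\end{cor}
\begin{IEEEproof}
Placing a left node in the middle of each edge gives a random bipartite configuration with $f(w)=w$. If $\gamma^\circ\ge\varepsilon$ is attained at $u$, then $(u,u-\varepsilon/2)$ satisfies (\ref{eq:wit}) with $\varepsilon/2$. By Lemma~\ref{lem:robust} with small $\eta$, almost surely every deletion of at most $cM$ edges leaves a component with at least $(1+\varepsilon)m/2$ right nodes.

Conversely, take a subsequence on which $\limsup\gamma^\circ\le0$ and $(M-m)/M\to\kappa$. Deleting at most $M-m$ edges leaves maximum degree at most one, so the width is $o(m)$ if $\kappa=0$. If $\kappa>0$, pass to a limit $g_\infty$ as in Step 1. It satisfies (\ref{eq:kappa}), and Steps 2 and 3 apply with one type of node and the single equation $u=\theta+(1-\theta)g_\infty(u)$. In place of (\ref{eq:azuma}), use its version for pairings \cite[Lemma 8]{BR}.
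\end{IEEEproof}

\subsection{Application to Specific Sequences of Random Configurations}\label{sec:ex}

\emph{An exact threshold.} Let all right degrees be $3$. Let a fixed fraction $s$ of the left sockets lie on nodes of degree two, and the rest on nodes of degree one. Condition (\ref{eq:BK}) fails for every $s$. Here $f(w)=1-s+sw$, $g(u)=u^2$ and $D\le2$.

Points with $u>f(w)$ and $w>g(u)$ exist only if $s>1/2$. They lie above $(u_0,u_0^2)$, where $u_0=(1-s)/s$, and come arbitrarily close to it. The inequality $U_L(u_0^2)+U_R(u_0)<N/2$ reduces to $10u_0^4+16u_0^3<8u_0+5$. So the width is linear exactly when $s>0.562\ldots$

\emph{The largest component does not decide.} With all left degrees one and three right nodes of equal degree, every component has $N/3$ nodes. Yet Lemma~\ref{lem:star} gives $\omega\ge N/6-1/2$. Now take two right nodes of equal degree, about $\sqrt n$ left nodes of degree two, and all other left nodes of degree one. The graph is almost surely connected, yet Lemma~\ref{lem:star} gives $\omega=O(\sqrt n)$.

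\emph{Regular ensembles.} Let each side be regular, with $n$ and $m$ even. A half containing fractions $x$ and $y$ of the two sides has $(1-2x)(1-2y)\le0$, and its expected cut is $\frac M2[1-(1-2x)(1-2y)]$. Hence $\mu=M/2$. If the degrees diverge, then $\omega/M\to1/2$ in probability.

\section{Bounds at All Scales for Minimum Degree Two}\label{sec:two}

Many LDPC ensembles have no nodes of degree one. For these, the order of the width has a closed form that remains valid below the linear scale.

\begin{thm}\label{thm:two}
There is an absolute constant $\beta>0$ with the following property. Suppose that every degree is at least two, and put $\Phi=\min\{W,M-N\}$. Then
\[
\Pr(\beta\Phi\le\omega\le2\Phi+2)\ge1-2e^{-\beta\Phi}.
\]
\end{thm}

The proof is in Appendix~\ref{app:two}. In particular, such a sequence has width $\Omega(n)$ almost surely if and only if its average degree $2M/N$ stays bounded away from two. If all right degrees are at least three, then $M-N\ge M/6\ge W/6$, and so the width has order $W$. This covers the regular ensembles with variable degree two and check degree at least three, for which (\ref{eq:BK}) fails.

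\section{Almost Sure Bounds on LDPC Circuits}\label{sec:circ}

\begin{cor}\label{cor:circ}
Consider decoders that obey (\ref{eq:circ}) and whose Tanner graphs are random configurations with positive degrees. Almost surely, the direct decoders have $A\ge B^2/4$ and the serialized decoders have $A\tau\ge B\sqrt n/2$, where
\begin{itemize}
\item[(i)] $B=\Omega(W)$ if $\liminf\psi>0$;
\item[(ii)] $B=\Omega(\min\{W,M-N\})$ if all degrees are at least two and $M-N\to\infty$;
\item[(iii)] $B=(1-o(1))\mu\ge(1-o(1))N/2$ if $M/N\to\infty$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
Substitute Theorems~\ref{thm:main} and~\ref{thm:two} into (\ref{eq:circ}). The inequality in (iii) follows from (\ref{eq:W}) and (\ref{eq:mu}), because $v-v^2/(2M)$ increases on $[0,M]$.
\end{IEEEproof}

Consider a memoryless binary-input symmetric channel with capacity strictly between $0$ and $1$. By Sason's bound \cite{Sason}, an ensemble whose design rate is a fraction $1-\epsilon$ of capacity, and whose error probability vanishes, has average check degree $\Omega(\ln(1/\epsilon))$. Capacity-approaching sequences therefore fall under (iii). For regular ones, Corollary~\ref{cor:circ} gives $A=\Omega(n^2\ln^2(1/\epsilon))$ for direct decoders and $A\tau=\Omega(n^{3/2}\ln(1/\epsilon))$ for serialized ones. The corresponding bounds in \cite{BK} are $\Omega(n^2)$ and $\Omega(n^{3/2})$.

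\subsection{Applicability of the Results}

Parallel edges are normally cancelled in pairs before a code is built. The expected number of edges that have a parallel partner is at most $f'(1)g'(1)M/(M-1)$. By Markov's inequality, each lower bound on $\omega$ survives the cancellation if $f'(1)g'(1)$ is of smaller order than that bound. In addition, the bounds on $\omega$ in Theorem~\ref{thm:main}(a) remain almost sure after conditioning on any event of probability $e^{-o(W)}$. They thus apply to expurgated ensembles that retain such a fraction of the configurations.

\subsection{Limitations of the Results}

For bounded average degree, we do not find the leading constant of the width. When there are nodes of degree one and $\limsup\psi\le0$, we show in general only that $\omega=o(N)$. The circuit bounds do not cover split nodes, which are treated in \cite{BK17}, or graphs drawn with a preference for short wires.

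\section{Conclusion}

For random bipartite configurations with positive degrees, a single explicit quantity decides whether the bisection width is at least linear. Table~\ref{tab} lists the resulting estimates. In the three cases of Corollary~\ref{cor:circ}, the estimates are tight in order. A better scaling rule for those ensembles would therefore need more than the bisection inequalities (\ref{eq:circ}).

\begin{table}[h]
\centering
\caption{Almost sure minimum bisection width}\label{tab}
\begin{tabular}{|l|l|}
\hline
Assumption on the positive degrees & Width\\ \hline\hline
Condition (\ref{eq:BK}), from \cite{BK} & $\Omega(n)$\\ \hline
$\liminf\psi>0$ & $\Theta(W)$\\ \hline
$\limsup\psi\le0$ & $o(n)$\\ \hline
$M/N\to\infty$ & $(1+o(1))\mu$\\ \hline
All degrees at least two, $M-N\to\infty$ & $\Theta(\min\{W,M-N\})$\\ \hline
\end{tabular}
\end{table}

\appendices

\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

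A node of degree zero contributes $1$ to $U_L$ or $U_R$, and nothing to $f$ or $g$. Note that (\ref{eq:wit}) forces $u,w<1$ and $f(0),g(0)\le1-\varepsilon$. Let $\alpha=1/\lceil600/(\varepsilon\eta)^2\rceil$. We first prove a statement without deletions.

\medskip
\noindent\textbf{Claim.} \emph{Except with probability $(4/\alpha)e^{-\alpha^3M/2}$, some component misses at most $U_L(w)+\eta M/4$ left nodes and at most $U_R(u)+\eta M/4$ right nodes.}
\medskip

\emph{Step 1: exploration.} Reveal the edges one at a time. A node is \emph{asleep} if none of its sockets is matched. An unmatched socket is \emph{active} if its node is not asleep. At each step select an unmatched socket by a fixed rule, taking an active one whenever possible. Match it to a uniformly chosen unmatched socket on the other side. This generates a uniform configuration.

Call time $k$ a \emph{break} if no socket is active after $k$ steps. Times $0$ and $M$ are breaks. The nodes woken between consecutive breaks form one component.

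Set $x_0=y_0=1$. If the random partner in step $k+1$ is on the right, put $x_{k+1}=x_k(1-\frac1{M-k})$ and $y_{k+1}=y_k$. Otherwise exchange the roles of $x$ and $y$. The product telescopes, so
\begin{equation}\label{eq:prod}
x_ky_k=1-k/M .
\end{equation}

\emph{Step 2: counting sleeping nodes.} Let $J$ be a set of right nodes with total degree $d$. The process
\[
x_k^{-d}\,\mathbf 1\{\text{all of $J$ is asleep at time }k\},\qquad0\le k<M,
\]
is a supermartingale. Indeed, a random right partner avoids a sleeping $J$ with probability $1-\frac d{M-k}\le(1-\frac1{M-k})^d$. A step of the other kind leaves $x_k$ unchanged and cannot increase the indicator.

Fix $x\in\{\alpha,2\alpha,\dots,1-\alpha\}$. Let $I_b$ indicate that $x_k\le x$ for some $k<M$ and that right node $b$ is asleep at the first such time. Optional stopping gives
\[
\E\prod_{b\in J}I_b\le\prod_{b\in J}x^{\rho_b}\qquad\text{for every }J .
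\]
Take weights $0\le c_b\le\rho_b$ and put $h=\alpha^2\le\alpha/2$. Expanding the product $\prod_b(1+(e^{hc_b}-1)I_b)$ gives
\[
\E e^{h\sum_bc_bI_b}\le\prod_b\bigl(1+(e^{hc_b}-1)x^{\rho_b}\bigr)
\le\exp\Bigl(h\sum_bc_bx^{\rho_b}+\frac{h^2M}{2\alpha}\Bigr).
\]
Here we used $e^z-1\le z+z^2e^z/2$ for $z\ge0$, and $\rho e^{h\rho}x^\rho\le\rho e^{-\alpha\rho/2}\le1/\alpha$. By Markov's inequality,
\[
\Pr\Bigl(\sum_bc_bI_b>\sum_bc_bx^{\rho_b}+\alpha M\Bigr)\le e^{-\alpha^3M/2}.
\]
Apply this with $c_b=\rho_b$ and with $c_b=\min\{\rho_b,1\}$, at every grid point and on both sides. Except with probability $(4/\alpha)e^{-\alpha^3M/2}$, the following hold at every time $k<M$, for every multiple $x$ of $\alpha$ with $x_k\le x\le1$:
\begin{align}
\#\{\text{sockets of sleeping right nodes}\}&\le Mxg(x)+\alpha M,\label{eq:sock}\\
\#\{\text{sleeping right nodes}\}&\le U_R(x)+\alpha M.\label{eq:nodes}
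\end{align}
The case $x=1$ is trivial. The corresponding bounds hold on the left, with $y_k$, $f$ and $U_L$. Assume all these bounds from now on.

\emph{Step 3: locating the breaks.} Let $k$ be the first break with $k\ge\eta M/8$. At the preceding break, fewer than $\eta M/8$ nodes on each side were awake. To prove the Claim, it is enough to show that at time $k$ at most $U_L(w)+\eta M/8$ left nodes and $U_R(u)+\eta M/8$ right nodes are asleep. This is clear if $M-k\le\eta M/8$, because every sleeping node of positive degree has an unmatched socket.

Suppose that $M-k>\eta M/8$. Round $x_k$ and $y_k$ up to multiples $x$ and $y$ of $\alpha$. By (\ref{eq:prod}) we have $x,y>\eta/8$, and also $xy\le x_ky_k+2\alpha$. At a break, all $Mx_ky_k$ unmatched sockets on each side belong to sleeping nodes. So (\ref{eq:sock}) and its left counterpart give
\begin{equation}\label{eq:near}
y\le g(x)+\zeta,\qquad x\le f(y)+\zeta,\qquad\text{where }\zeta=24\alpha/\eta .
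\end{equation}

Let $t=\min\{\frac{1-x}{1-u},\frac{1-y}{1-w}\}$, and suppose that $t\le1$. By symmetry, assume that the first term attains the minimum. Then $x=1-t+tu$ and $y\le1-t+tw$. Convexity and (\ref{eq:wit}) give
\[
f(y)\le1-t+tf(w)\le x-t\varepsilon .
\]
By (\ref{eq:near}), $1-x\le t\le\zeta/\varepsilon$. Convexity and $f(0)\le1-\varepsilon$ also give
\[
\varepsilon(1-y)\le1-f(y)\le1-x+\zeta\le2\zeta/\varepsilon .
\]
Consequently,
\[
\frac kM\le(1-x)+(1-y)+2\alpha\le\frac{3\zeta}{\varepsilon^2}+2\alpha\le\frac{74\alpha}{\eta\varepsilon^2}<\frac\eta8,
\]
which contradicts the choice of $k$. Hence $t>1$, that is, $x<u$ and $y<w$. Since $\alpha\le\eta/8$, the Claim follows from (\ref{eq:nodes}) and its left counterpart.

\emph{Step 4: deleting edges.} Let $c\le\min\{\varepsilon/8,\eta/2\}$ and $r=\lfloor cM\rfloor$. Fix $r$ left sockets, condition on their partners, and delete these $r$ edges. What remains is a uniform configuration with $M-r\ge M/2$ edges. Mark its polynomials with tildes.

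The difference
\[
(d+1)w^d-dw^{d-1}=w^d-dw^{d-1}(1-w)
\]
lies in $[-1,1]$, since both terms on the right are probabilities. Therefore
\[
\tilde f(w)\le\frac{Mf(w)+r}{M-r}\le f(w)+4c,\qquad\tilde U_L(w)\le U_L(w)+r,
\]
and likewise on the right. So (\ref{eq:wit}) holds for the remaining configuration with $\varepsilon/2$. Let $\tilde\alpha$ be the corresponding value of $\alpha$. The Claim supplies a component of the required size, except with probability $(4/\tilde\alpha)e^{-\tilde\alpha^3M/4}$.

There are at most $(e/c)^{cM}$ choices of the $r$ sockets, and deleting fewer edges only enlarges components. The total failure probability is thus at most
\[
(4/\tilde\alpha)\exp\bigl(cM\ln(e/c)-\tilde\alpha^3M/4\bigr).
\]
If $c$ is small enough in terms of $\tilde\alpha$, this is at most $e^{-cM}$ for all $M\ge1/c$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

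Put $K=M-N$. Summing $d-2$ over the degrees $d$ of all nodes gives $2K$.

\emph{Upper bound.} Deleting at most $2K$ edges leaves a union of paths and cycles. List these one after another, with the nodes of each in their natural order. At most two of the remaining edges leave the first $\lfloor N/2\rfloor$ nodes. Hence $\omega\le\min\{W,2K+2\}\le2\Phi+2$.

For the lower bound, we may assume that $\Phi$ exceeds any given absolute constant. Let $\kappa\le1/100$ be a positive absolute constant, chosen below.

\emph{The case $K\ge\kappa N$.} Put $s=K/M\ge\kappa/(1+\kappa)$. On one side, at least $K$ sockets belong to nodes of degree at least three. The definition of $\gamma$ is symmetric, so suppose that this is the right side. Then $f(w)\le w$ and $g(u)\le(1-s)u+su^2$. At $u=1/2$ and $w=1/2-s/8$, the three terms defining $\gamma$ are at least $s/8$, $s/8$ and $1/4$. Theorem~\ref{thm:main}(a) now gives the result.

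\emph{The case $K<\kappa N$.} Call a node of degree at least three a \emph{branch node}, and let the branch nodes have $2q$ sockets in all. Since $d-2\le d\le3(d-2)$ for $d\ge3$,
\[
K\le q\le3K\le3\kappa M .
\]
Following edges through nodes of degree two joins these sockets in pairs by $q$ paths, which we call \emph{chains}. Let $\Pi$ be this pairing. The nodes of degree two that lie on no chain form cycles.

\emph{Step 1: the law of the chains.} Let $n_2$ and $m_2$ count the left and right nodes of degree two. The interior of chain $j$ contains $t_j\ge0$ nodes from each side. If its two ends are on the same side, it also contains one extra node from the other side. The cycles contain $t_0$ nodes from each side. The sum $T=t_0+\dots+t_q$ equals $n_2$ minus the number of pairs of $\Pi$ with both sockets on the right. Thus $\Pi$ determines $T$, and
\[
M/4\le M/2-q\le T\le M/2 .
\]
Given $\Pi$ and $(t_0,\dots,t_q)$, fill the positions on the chains, orient the two sockets of each node used, and match the remaining sockets. The number of configurations so obtained is
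\[
\frac{n_2!\,2^{n_2-t_0}}{t_0!}\cdot\frac{m_2!\,2^{m_2-t_0}}{t_0!}\cdot(2t_0)!
=n_2!\,m_2!\,2^{n_2+m_2}\,[z^{t_0}](1-z)^{-1/2}.
\]
This formula has two consequences. First, given $\Pi$, the vector $(t_0,\dots,t_q)$ is Dirichlet-multinomial with total $T$ and parameters $(\frac12,1,\dots,1)$.

Second, $\Pr(\Pi)$ is proportional to $[z^T](1-z)^{-q-1/2}$. In the range of $T$ above, the ratio of consecutive coefficients lies between $1$ and $1+4q/M$. That range has length $q$. So $\Pr(\Pi)$ is at most $e^{4q^2/M}\le e^{12\kappa q}$ times its value under the uniform law on pairings.

\emph{Step 2: a few chains contain few nodes.} Fix $a\in(0,1/50]$ with $(e/a)^a\le2^{1/50}$. Condition on $\Pi$. For a set $I$ of $\lfloor aq\rfloor$ chains, let $Z=t_0+\sum_{j\in I}t_j$. This variable is beta-binomial. With $r=\lfloor q/50\rfloor$, its falling factorial moment is
\[
\E(Z)_r=(T)_r\prod_{i=0}^{r-1}\frac{|I|+\frac12+i}{q+\frac12+i}\le(T/25)^r .
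\]
If $Z\ge T/4$, then $(Z)_r\ge(T/5)^r$, because $r\le T/20$. Hence $\Pr(Z\ge T/4)\le5^{-r}$. There are at most $2^{q/50}$ sets $I$. So, except with probability $5(2/5)^{q/50}$, every such set has $Z<T/4$.

\emph{Step 3: most chains stay connected.} Suppose for the moment that $\Pi$ is uniform. It can then be generated by a random bipartite configuration with $2q$ edges. Its left nodes are the $q$ chains, each of degree two, and its right nodes are all the branch nodes. For this configuration, $f(w)=w$ and $g(u)\le u^2$.

Apply Lemma~\ref{lem:robust} with $u=a$, $w=a/2$ and $\varepsilon=\eta=a/4$. It gives an absolute constant $c>0$ such that the following holds, except with probability $e^{-2cq}$. After both edges of any $cq$ or fewer chains are deleted, one component contains all but at most $qa^2/4+2\eta q\le aq$ of the chains.

Now choose $\kappa=\min\{c/12,1/100\}$. By Step 1, this event fails with probability at most $e^{-cq}$ under the true law of $\Pi$.

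\emph{Step 4: conclusion.} Suppose that the events of Steps 2 and 3 hold, and delete at most $cq$ edges of the original configuration. At most $cq$ chains are broken, so one component contains all but at most $aq$ chains in full. Its number of nodes is at least
\[
2\Bigl(T-\frac T4\Bigr)\ge\frac32\Bigl(\frac12-3\kappa\Bigr)M\ge0.7N>\lceil N/2\rceil .
\]
Thus $\omega>cq\ge c\Phi$, except with probability $5(2/5)^{q/50}+e^{-cq}$. Since $q\ge\Phi$, the theorem follows for a small enough absolute constant $\beta$. \hfill$\blacksquare$

\end{document}
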